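# Identifying Dynamic Communities Within a Factor Below Two for All Fixed Positive Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Minimum Community Interpretation problem, individuals are observed in groups over time. They must be assigned to communities so as to minimize the total cost of switches ($\alpha$), absences ($\beta_1$) and visits ($\beta_2$). Tantipathananandh and Berger-Wolf obtained the approximation ratio $\rho_2=\max\{2,2\alpha/\beta_1,4\alpha/\beta_2\}$, which is never below 2 and grows without bound with $\alpha$. For every fixed triple of positive costs, we give a deterministic polynomial-time algorithm with ratio $2-10^{-7}/\rho_2$. The degree of the polynomial is large and depends on the costs. For ratio $2+\varepsilon$, the degree is bounded in terms of $\varepsilon$ and $\beta_1/\beta_2$ alone, so $\alpha$ may be part of the input. If everyone is observed at all times, analogous results hold for $\beta_1=0$. Without that assumption, a constant ratio for $\beta_1=0$ would give a constant ratio for Min-UnCut.

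**Keywords:** Dynamic Communities, Approximation Algorithms, Cluster LP.

## 1. INTRODUCTION

A record of who met whom, and when, is only indirect evidence of the communities in a population. A member may miss a meeting, attend another community's meeting, or leave for good. Tantipathananandh, Berger-Wolf and Kempe [16] attached a cost to each such event and asked for the cheapest explanation of the record. We study the three-cost version of Tantipathananandh and Berger-Wolf [15], which has no charge for the number of communities an individual joins. It is APX-hard [15, 16].

The main theorem of [15] is that a path cover algorithm has ratio $\rho_2=\max\{2,2\alpha/\beta_1,4\alpha/\beta_2\}$. When no observation is missing, a matching algorithm has ratio $\rho_1=\max\{1,2\alpha/\beta_2\}$. Both algorithms explain every irregularity by a switch, so their guarantees deteriorate when affiliations are expensive to change. For the settings $(\alpha,\beta_1,\beta_2)=(1,1,1)$, $(2,1,1)$ and $(3,1,1)$ used in [15], $\rho_2$ is 4, 8 and 12.

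The problem is also a case of weighted correlation clustering, which gives ratio $O(\log N)$ on cost graphs with $N$ vertices [5]. We know of no better published guarantee for it. Stronger results for correlation clustering are known on complete graphs [3, 7] and complete bipartite graphs [10]. They do not apply here, because different time steps are joined only by the paths of the individuals.

In this paper, we show that every fixed triple of positive costs admits a ratio strictly below 2 in polynomial time. This improves $\rho_2$ for every such triple. We also obtain ratio $2+\varepsilon$ with an exponent that does not depend on $\alpha$ (Theorem 8 and Corollary 9). The price is a much larger running time than that of [15]. Theorem 10 shows that some dependence on the costs is unavoidable unless Min-UnCut has a constant-factor approximation.

We use a covering form of the cluster LP of Cao et al. [3], together with their cluster-based rounding. That rounding goes back to Kleinberg and Tardos [13], and related schemes control switching costs in facility location [1, 6]. We solve the LP by approximate dual separation [4], as García-Soriano and Schohn [7] do on complete graphs.

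Two steps are specific to our problem. The first is the separation routine. We cut a community according to the turnover of its members, after which a bounded number of members suffices to choose its meetings, however long it lasts. This step combines shifting [9], exhaustive sampling [2], and a distinction between clear and costly decisions as in [11]. The second step shows that the rounding beats its factor 2 wherever the LP solution fails to describe a path cover in the sense of [15].

## 2. PRELIMINARIES

### 2.1 Notations and Definitions

Let $\mathcal I=\{1,\dots,n\}$ be the individuals. An *interaction sequence* is $\mathcal H=\langle H_1,\dots,H_T\rangle$, where $H_t$ is a family of disjoint nonempty subsets of $\mathcal I$, the *groups* at time $t$. Groups at different times are distinct objects. The members of $O_t=\bigcup H_t$ are *observed* at time $t$. The sequence is *complete* if $O_t=\mathcal I$ for all $t$.

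The *cost graph* has a vertex for each group and a vertex $i_t$ for each individual and time. Its vertex set is $V$, and $N=|V|$. It has three kinds of edges:

1. *switching* edges $(i_t,i_{t+1})$, forming $E_\alpha$;
2. *absence* edges $(i_t,g)$ with $g\in H_t$ and $i\notin g$, forming $E_{\beta_1}$;
3. *visit* edges $(i_t,g)$ with $g\in H_t$ and $i\in g$, forming $E_{\beta_2}$.

### 2.2 Problem Formulation

A coloring $\chi:V\to\mathbb N$ is *valid* if groups at the same time have distinct colors. A switching or visit edge is *violated* if its ends have different colors. An absence edge is violated if its ends have the same color. The cost $c(\chi)$ charges $\alpha$, $\beta_1$ or $\beta_2$ for each violated edge of the corresponding kind. Given $\mathcal H$ and nonnegative rational costs, we seek a valid coloring of minimum cost $\mathrm{OPT}$.

If $\alpha=0$ or $\beta_2=0$, a coloring of cost zero is immediate. An individual who is never observed can keep a private color for free, so we delete such individuals. Until Section 4 we assume that

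$$\alpha>0,\qquad \beta_2>0,\qquad \text{and }\beta_1>0\text{ unless }\mathcal H\text{ is complete.}\tag{1}$$

**LEMMA 1.** *Let $c'$ be the cost function with each $\beta_j$ replaced by $\min\{\beta_j,2\alpha\}$. Any valid coloring $\chi$ can be turned in polynomial time into a valid coloring $\chi'$ with $c(\chi')\le c'(\chi)$.*

PROOF. If $\beta_2>2\alpha$, give every observed vertex $i_t$ the color of its group. By validity, this violates no absence edge. Next, if $\beta_1>2\alpha$, give a new color to every $i_t$ that has a violated absence edge. If such a vertex is observed, its visit edge was already violated.

Each change of color saves at least $2\alpha$ under $c'$ and adds at most two switches. At the end no edge whose cost was lowered is violated, so $c(\chi')=c'(\chi')\le c'(\chi)$. □

Since $c'\le c$, approximation ratios transfer from $c'$ to $c$. We may therefore assume $\beta_1,\beta_2\le2\alpha$. Define the following parameters.

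| | $\mu$ | $\rho$ | $m$ |
|---|---|---|---|
| $\mathcal H$ complete | $\min\{\alpha,\beta_2/2\}$ | $\rho_1=\alpha/\mu$ | $\beta_2$ |
| otherwise | $\min\{\alpha,\beta_1,\beta_2/2\}$ | $\rho_2=2\alpha/\mu$ | $\min\{\beta_1,\beta_2\}$ |

Let $B=\beta_1+\beta_2$ and $\kappa=B/m$. The replacement in Lemma 1 does not change $\mu$ or $\rho$, and after it $1\le\kappa\le2\rho$. In terms of the original costs, $\kappa\le1+\max\{\beta_1/\beta_2,\beta_2/\beta_1\}$ when $\beta_1>0$, and $\kappa\le1+\max\{1,\beta_1/\beta_2\}$ for complete sequences.

## 3. APPROXIMATION ALGORITHM

We first describe a family of candidate communities. We then cover the cost graph fractionally by these candidates and round the cover to a coloring.

### 3.1 Gaps and Clusters

The observed vertices of the path $i_1,\dots,i_T$ divide its edges into subpaths, which we call *gaps*. A gap joins two successive observed vertices, or joins the first or last observed vertex to the corresponding end of the path. The groups of its one or two observed endpoints are its *anchors*. Each switching edge and each unobserved vertex lies in exactly one gap. Each observed vertex lies in at most two.

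To *clear* a gap is to give all its unobserved vertices one new color. Afterwards the gap has at most two violated switching edges, and no absence edge at its unobserved vertices is violated. No other edge is affected.

A *cluster* is a set $C\subseteq V$ that has at most one group at each time, and that meets each gap in the empty set, a subpath, or exactly the two endpoints. The restriction of a cluster to a time interval is again a cluster.

The *price* $F(C)$ charges $\alpha$ for each switching edge and $\beta_2$ for each visit edge with exactly one end in $C$. It charges $2\beta_1$ for each absence edge with both ends in $C$. Let $A_t=\{i:i_t\in C\}$, and let $h_t$ be the group of $C$ at time $t$, or $\emptyset$ if there is none. Then

$$F(C)=\alpha\sum_{t<T}|A_t\triangle A_{t+1}|+\sum_t\phi_t(A_t,h_t),$$

where

$$\phi_t(A,h)=\beta_2\,|(A\cap O_t)\triangle h|+2\beta_1\,|A\setminus h|\cdot\mathbf 1[h\ne\emptyset].$$

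**LEMMA 2.** *There is a partition of $V$ into clusters of total price $2\,\mathrm{OPT}$.*

PROOF. In an optimal coloring, clear every gap that has at least two switches. The cost does not increase. Now every gap is cleared or has at most one switch, so the color classes are clusters. Each violated edge contributes twice its cost to their total price, and no other edge contributes. □

Our linear program has one variable for each cluster:

$$\min\sum_C F(C)z_C\quad\text{subject to}\quad\sum_{C\ni v}z_C\ge1\ \ (v\in V),\qquad z\ge0.\tag{2}$$

Write $y(C)=\sum_{v\in C}y_v$. The dual maximizes $y(V)$ subject to $y\ge0$ and $y(C)\le F(C)$ for all clusters $C$. For a group $h$, $y_h$ is the variable of its vertex, and we set $y_\emptyset=0$.

### 3.2 Fractional Cover via Sampling

#### 3.2.1 Algorithm Description

Fix a rational $\theta\in(0,1]$ and put

$$\eta=\frac{\theta}{256\kappa^2},\qquad r=\left\lceil\left(\frac{128\kappa^2}{\theta}\right)^2\right\rceil,\qquad q=\left\lceil\frac4{\eta\theta}\right\rceil.$$

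A *sketch* is a pair $(k,R)$ with $k\in\{1,\dots,n\}$ and $R\in\mathcal I^r$. It represents the size of a community and a sample of its members. Let $p_R(h)$ be the fraction of the entries of $R$ that belong to the group $h$. Given $y$, define

$$\operatorname{score}(h)=\beta_2|h|-y_h+2k\bigl(\beta_1-B\,p_R(h)\bigr),\qquad\operatorname{score}(\emptyset)=0.$$

At time $t$ the sketch *selects* the element of $H_t\cup\{\emptyset\}$ of least score, with ties broken in a fixed order.

**Algorithm 1** FindCluster

**Require:** a vector $y\ge0$ indexed by $V$.

1. If $y_g>\beta_2|g|$ for some group $g$, return the cluster $\{g\}$.
2. For every choice of at most $q$ disjoint time intervals, with one sketch for each:
   - Let $h_t$ be the selection of the sketch whose interval contains $t$. Outside the intervals let $h_t=\emptyset$.
   - Among the clusters with exactly these groups, find one minimizing $F(C)-y(C)$. If the minimum is negative, return that cluster.
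3. Accept $y$.

Every returned cluster gives a violated dual constraint.

The minimization in step 2 is a dynamic program like the one in [16]. Once the groups are fixed, $F(C)-y(C)$ is a constant plus a sum over individuals. Each summand depends on the individual's 0/1 membership sequence through terms involving one entry or two consecutive entries. On every gap the sequence must have the form $0^*1^*0^*$ or $10^*1$, which can be enforced with a constant number of states per time step.

There are at most $(T^2n^{r+1}+1)^q=N^{O(\kappa^6/\theta^4)}$ choices in step 2. Here and below, running times omit a fixed polynomial in the encoding length of the numbers.

#### 3.2.2 Performance Analysis

We first show that a random sketch loses little at a single time step. The loss must be small relative to the price at that step, even when that price is zero.

**LEMMA 3.** *Suppose $0\le y_h\le\beta_2|h|$ for all groups $h$. Let $\emptyset\ne K\subseteq A\subseteq\mathcal I$ with $k=|K|$ and $|A\setminus K|\le2\eta k$. Draw the entries of $R$ independently and uniformly from $K$, and let $\hat h$ be the selection of $(k,R)$ at time $t$. Then, for every $g\in H_t\cup\{\emptyset\}$,*

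$$\mathbb E\bigl[\phi_t(A,\hat h)-y_{\hat h}\bigr]\le(1+\theta)\,\phi_t(A,g)-y_g.$$

PROOF. Write $\phi=\phi_t(A,g)$ and $\sigma(h)=\phi_t(A,h)-y_h-\phi_t(A,\emptyset)$. We must show that $\Lambda=\sigma(\hat h)-\sigma(g)$ has expectation at most $\theta\phi$. We have $\sigma(\emptyset)=0$, and for a group $h$,

$$\sigma(h)=\beta_2|h|-y_h+2\beta_1|A|-2B|A\cap h|.$$

Let $p(h)=|K\cap h|/k$ and $\xi=\max_{h\in H_t}|p_R(h)-p(h)|$, with $\xi=0$ if $H_t$ is empty. Each member of $A\setminus K$ contributes $2\beta_1$ or $-2\beta_2$ to $\sigma(h)$. Hence $|\operatorname{score}(h)-\sigma(h)|\le2Bk(\xi+2\eta)$. Since $\hat h$ has least score,

$$\Lambda\le4Bk(\xi+2\eta)\le8Bk.\tag{3}$$

The groups are disjoint, so $\mathbb E\,\xi^2\le\sum_hp(h)/r\le1/r$.

*Case 1: $\phi\ge mk/(16\kappa)$.* Then $Bk\le16\kappa^2\phi$, and (3) gives

$$\mathbb E\,\Lambda\le64\kappa^2(r^{-1/2}+2\eta)\,\phi\le\theta\phi.$$

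*Case 2: $\phi<mk/(16\kappa)$.* The *dissenters* are the members of $K\setminus g$ if $g$ is a group, and the members of $K\cap O_t$ if $g=\emptyset$. An observed dissenter contributes at least $\beta_2\ge m$ to $\phi$. An unobserved dissenter exists only if $\mathcal H$ is not complete, and contributes $2\beta_1\ge m$. So the fraction $d$ of dissenters in $K$ satisfies

$$d\le\frac{\phi}{mk}<\frac1{16\kappa}.$$

Let $d_R$ be their fraction in $R$. We claim that $\hat h=g$ whenever $d_R<1/(8\kappa)$, that is, whenever $Bd_R<m/8$. Every group $h\ne g$ has $p_R(h)\le d_R$, and therefore

$$\operatorname{score}(h)>2k\beta_1-km/4.$$

If $g=\emptyset$, then $d<1$ shows that someone is unobserved. Thus $m\le\beta_1$, every group has positive score, and $\hat h=\emptyset$.

If $g$ is a group, every other choice has score above $-km/4$. On the other hand, $\beta_2|g|\le\beta_2|A|+\phi\le\frac32\beta_2k$ and $p_R(g)=1-d_R$, so

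$$\operatorname{score}(g)\le\tfrac32\beta_2k-2\beta_2k+2kBd_R<-km/4.$$

This proves the claim.

The variance of $d_R$ is at most $d/r$. By Chebyshev's inequality, $\Pr[\hat h\ne g]\le256\kappa^2d/r$. With (3) we obtain

$$\mathbb E\,\Lambda\le\frac{2048\kappa^2Bkd}{r}\le\frac{2048\kappa^3}{r}\,\phi\le\theta\phi.\qquad\square$$

Next we show that $q$ sketches suffice, whatever the value of $\alpha$.

**LEMMA 4.** *If Algorithm 1 accepts $y$, then $y(C)\le(1+\theta)^2F(C)$ for every cluster $C$.*

PROOF. Suppose that $y$ passes step 1 and that $y(C)>(1+\theta)^2F(C)$. We show that step 2 returns a cluster.

Let $A_t$ be the member sets of $C$, and let $\tau_t=|A_t\triangle A_{t+1}|$. Divide time greedily into *phases*. A phase that starts at time $u$, with $a=|A_u|$, ends at the last time $v\le T$ such that $\tau_u+\dots+\tau_{v-1}\le\eta a$.

If $v<T$, then $\tau_u+\dots+\tau_v>\eta a$. Splitting $C$ between times $v$ and $v+1$ raises the total price by

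$$2\alpha|A_v\cap A_{v+1}|\le2\alpha(1+\eta)a\le\frac{4\alpha}{\eta}(\tau_u+\dots+\tau_v).$$

These increases are additive, and over all phases they sum to at most $4F(C)/\eta$. Split only after the phases whose index lies in the cheapest residue class modulo $q$. The total price rises by at most $4F(C)/(\eta q)\le\theta F(C)$, while the total $y$-value is unchanged. So one of the parts is a cluster $C'$ that spans at most $q$ phases and satisfies $y(C')>(1+\theta)F(C')$.

Keep the individual vertices of $C'$ and replace its groups, one phase at a time.

- If $a=0$, all sets $A_t$ in the phase are empty. Remove the groups of the phase. This does not increase $F-y$, because $y_h\le\beta_2|h|$.
- If $a>0$, let $K$ be the intersection of the sets $A_t$ in the phase. At most $\eta a$ individuals belong to some but not all of these sets. Hence $k=|K|\ge a/2$, and $|A_t\setminus K|\le2\eta k$ throughout the phase. Draw one sample $R$ from $K$ and use the selections of $(k,R)$.

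Call the resulting cluster $C''$. By Lemma 3 and linearity of expectation,

$$\mathbb E\,[F(C'')-y(C'')]\le(1+\theta)F(C')-y(C')<0.$$

So for some choice of sketches the minimum in step 2 is negative. □

**LEMMA 5.** *If $\mathrm{OPT}>0$, a feasible solution of (2) with value at most $2(1+\theta)^3\,\mathrm{OPT}$ can be listed deterministically in time $N^{O(\kappa^6/\theta^4)}$.*

PROOF. We use the ellipsoid method in the following standard form [8, Chapter 6]. Suppose a routine either accepts a query point or returns an inequality, of bounded encoding length, that the point violates. Then after polynomially many queries the method either reaches an accepted point or stops with an infeasible system of returned inequalities.

Let $\nu$ be the least positive cost, so that $\nu\le\mathrm{OPT}\le\alpha N$. For $\lambda=\nu,\ (1+\theta)\nu,\ (1+\theta)^2\nu,\dots$, run the method with the routine that checks $y\ge0$ and $y(V)\ge\lambda$ and then calls Algorithm 1. If a point $y$ is accepted, Lemmas 2 and 4 give

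$$\lambda\le y(V)\le2(1+\theta)^2\,\mathrm{OPT}.$$

So after polynomially many runs we reach a first $\lambda$ for which no point is accepted, and this $\lambda$ is at most $2(1+\theta)^3\,\mathrm{OPT}$.

The dual restricted to the clusters returned in that run has optimum below $\lambda$. By duality, (2) restricted to these clusters is feasible and has optimum below $\lambda$. We solve this restricted program explicitly. □

### 3.3 Approximation via Rounding

#### 3.3.1 Algorithm Description

**Algorithm 2** ClusterCoverCommunities (CCC)

**Require:** an interaction sequence, costs satisfying (1), and a rational $\varepsilon\in(0,1]$.

1. Give each component of $(V,E_\alpha\cup E_{\beta_2})$ its own color. If this coloring is valid and has cost zero, return it.
2. Compute $z$ by Lemma 5 with $\theta=\varepsilon/14$.
3. Order the clusters with $z_C>0$ by repeatedly drawing a remaining cluster with probability proportional to $z_C$.
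4. Give each cluster its own color. Each vertex takes the color of the first cluster that contains it.
5. Clear every gap that has at least three switches.

A coloring of cost zero is constant on the components in step 1, so that step succeeds whenever $\mathrm{OPT}=0$. Otherwise the output is valid because every cluster has at most one group at each time.

The order in step 3 can also be generated by independent exponential clocks with rates $z_C$. Consequently, the order induced on any subfamily obeys the same drawing rule. We will replace step 3 by a deterministic choice.

#### 3.3.2 Performance Analysis

Let $L$ be the value of $z$. The *mass* of a family of clusters is the sum of their variables $z_C$.

A cluster *follows* a gap $\gamma$ if it contains all anchors of $\gamma$ and has no group at the time of any unobserved vertex of $\gamma$. The gap is *loose* if the clusters that contain an anchor but do not follow $\gamma$ have mass at least $1/2$. Otherwise it is *firm*. Let $\ell$ be the number of loose gaps.

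We first bound the cost of the output in terms of $L$ and $\ell$, and then compare $\ell$ with the optimum.

**PROPOSITION 6.** *In time polynomial in the size of $z$ and of the input, one can deterministically find an order in step 3 for which the output $\chi$ satisfies*

$$c(\chi)\le L-\frac{\mu\ell}{8\cdot10^6}.$$

PROOF. For a switching or visit edge $e$, let $s_e$ be the mass of the clusters containing exactly one end. For an absence edge, let $s_e$ be the mass of those containing both ends. Then

$$L=\alpha\sum_{e\in E_\alpha}s_e+\beta_2\sum_{e\in E_{\beta_2}}s_e+2\beta_1\sum_{e\in E_{\beta_1}}s_e.$$

Let $Z_e\ge1$ be the mass of the clusters that meet $e$. The first of them decides whether $e$ is violated after step 4, so this happens with probability $s_e/Z_e$. For a switching or visit edge, adding the covering constraints of its ends gives $2Z_e-s_e\ge2$. Hence

$$s_e-\frac{s_e}{Z_e}\ge\frac{s_e^2}{2+s_e}.\tag{4}$$

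For a gap $\gamma$, let $s(\gamma)=\sum_{e\in\gamma}s_e$, and let $S_\gamma$ be its number of switches after step 4. We will choose a random variable $X_\gamma\ge\min\{S_\gamma,2\}$ with $\mathbb EX_\gamma\le s(\gamma)$. Unless stated otherwise, $X_\gamma=S_\gamma$. Let $\Phi$ be $\alpha\sum_\gamma X_\gamma$ plus the visit and absence costs after step 4. Step 5 ensures that $c(\chi)\le\Phi$.

The difference $L-\mathbb E\Phi$ is a sum of nonnegative *savings*:

- $\alpha(s(\gamma)-\mathbb EX_\gamma)$ for each gap;
- $\beta_2(s_e-s_e/Z_e)$ for each visit edge;
- $\beta_1(2s_e-s_e/Z_e)\ge\beta_1s_e$ for each absence edge.

Credit each gap with its own saving, half the savings of the visit edges at its endpoints, and the savings of the absence edges at its unobserved vertices. The credits sum to at most $L-\mathbb E\Phi$. We show that every loose gap $\gamma$ receives at least $\mu/(8\cdot10^6)$.

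A cluster that contains an anchor but does not follow $\gamma$ has at least one of three properties:

- (a) it contains exactly one end of a visit edge at an endpoint of $\gamma$;
- (b) it contains both ends of an absence edge at an unobserved vertex of $\gamma$;
- (c) it contains some but not all vertices of $\gamma$.

Indeed, if (a) and (c) fail, the cluster contains all of $\gamma$ and all its anchors. Since it does not follow $\gamma$, it has property (b). As $\gamma$ is loose, one of the following cases applies.

*Case 1: the clusters with property (a) have mass at least $1/8$.* One of the at most two visit edges has $s_e\ge1/16$. By (4), the credit is at least $\beta_2/1056\ge\mu/528$.

*Case 2: the clusters with property (b) have mass at least $1/8$.* Then $\mathcal H$ is not complete, and the credit is at least $\beta_1/8\ge\mu/8$.

*Case 3: the clusters with property (c) have mass $M\ge1/4$.* Note that $s(\gamma)\ge M$. We use the first of the following alternatives that applies.

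- If $s(\gamma)\ge3$, take $X_\gamma=2$. The saving is at least $\alpha$.
- If the clusters containing all of $\gamma$ have mass at least 2, then $Z_e\ge2$ on $\gamma$. The saving is at least $\alpha s(\gamma)/2\ge\alpha/8$.
- If some edge of $\gamma$ has $s_e\ge1/64$, the saving is at least $\alpha/8256$ by (4).

Suppose that none applies. Then the clusters meeting $\gamma$ have mass below 5. A cluster that meets $\gamma$ in something other than a subpath contains exactly one end of the first edge, so such clusters have mass below $1/64$. Thus the clusters meeting $\gamma$ in a nonempty proper subpath have mass above $15/64$. Each of them misses an endpoint of $\gamma$. By symmetry, assume that those missing the last endpoint have mass above $15/128$.

Sort these clusters by the last vertex of their subpath. Those with a given last vertex all cut the next edge, so they have mass below $1/64$. Scan the vertices in order, keeping together the clusters with the same last vertex. This yields two consecutive families $P_1,P_2$, each with mass in $[\frac1{40},\frac1{40}+\frac1{64})$. The remaining family $P_3$ has mass above

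$$\frac{15}{128}-\frac2{40}-\frac2{64}>\frac1{40}.$$

Let $\mathcal E$ be the event that the first three clusters meeting $\gamma$ belong to $P_1,P_2,P_3$, in this order. Its probability is at least $(1/200)^3$. When it occurs, the last vertex of each of the three subpaths lies in no earlier cluster. That vertex therefore takes the color of its cluster, while the next vertex does not. So $S_\gamma\ge3$ on $\mathcal E$, and we may take $X_\gamma=S_\gamma-\mathbf 1[\mathcal E]$. The saving is at least $\alpha/(8\cdot10^6)$.

Since $\alpha\ge\mu$, we have proved that $\mathbb E\Phi\le L-\mu\ell/(8\cdot10^6)$.

Finally, the choice of each $X_\gamma$ can be computed from $z$. Apart from a constant, $\Phi$ is a linear combination of indicators, each determined by the first cluster meeting an edge or the first three clusters meeting a gap. Given any prefix of the order, their conditional expectations can be computed by summing over at most triples of clusters. At each step, choose the next cluster so that the conditional expectation of $\Phi$ does not increase. □

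**LEMMA 7.** $\mathrm{OPT}\le\rho\mu\ell$.

PROOF. In a cluster containing a group $g$, the *successor* of $g$ is the next group in time, or "none" if there is no later group.

Let $\gamma$ be a firm gap whose first vertex has anchor $g$. The clusters containing $g$ have mass at least 1, so strictly more than half of that mass follows $\gamma$. In all these clusters the successor of $g$ is the second anchor of $\gamma$, or "none" if $\gamma$ has no second anchor. A strict majority is unique. Hence all firm gaps that start at $g$ have the same second anchor, or all have none. The symmetric statement holds for firm gaps that end at $g$.

Join the two anchors of every firm gap that has two. This partitions the groups into paths that move forward in time, with single groups allowed as paths. The anchors of a firm gap lie on one path, and that path has no group at the time of an unobserved vertex of the gap.

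Give each path its own color, and give each observed vertex the color of its group. Color each firm gap like its anchors, and clear each loose gap. The coloring is valid, and only switching edges of loose gaps are violated. Its cost is at most $2\alpha\ell$. If $\mathcal H$ is complete, every gap is a single edge and the cost is at most $\alpha\ell$. In both cases the bound is $\rho\mu\ell$. □

Combining the bounds gives the main result.

**THEOREM 8.** *Assume (1), and let $\varepsilon\in(0,1]$ be rational. Algorithm CCC, with the reduction of Lemma 1 and the order of Proposition 6, is deterministic, runs in time $N^{O(\kappa^6/\varepsilon^4)}$, and returns a valid coloring of cost at most*

$$\left(2+\varepsilon-\frac1{8\cdot10^6\,\rho}\right)\mathrm{OPT}.$$

PROOF. Step 1 handles $\mathrm{OPT}=0$. Otherwise Lemma 5 gives $L\le2(1+7\theta)\,\mathrm{OPT}=(2+\varepsilon)\,\mathrm{OPT}$, and Lemma 7 gives $\mu\ell\ge\mathrm{OPT}/\rho$. Apply Proposition 6. □

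**COROLLARY 9.** *Assume (1).*

1. *For fixed costs, there is a deterministic polynomial-time algorithm with ratio $2-10^{-7}/\rho$. Its running time is $N^{O(\rho^{10})}$.*
2. *For fixed $\varepsilon>0$ and fixed $\beta_1/\beta_2$, there is a deterministic polynomial-time algorithm with ratio $2+\varepsilon$, even when $\alpha$ is part of the input.*

PROOF. For the first part, take $\varepsilon=10^{-8}/\rho$ and use $\kappa\le2\rho$. For the second, use the bounds on $\kappa$ at the end of Section 2.2. □

Since $\rho\le\rho_2$, the first ratio is at most $2-10^{-7}/\rho_2<\rho_2$ for all positive costs. On complete sequences it is also smaller than $\rho_1$ whenever $\alpha\ge\beta_2$.

## 4. PRACTICAL ISSUES

The exponent in Theorem 8 is too large for use on data, and we report no experiments. The algorithms of [15] are much faster, and their running time does not depend on the costs. It is natural to ask whether an absolute constant ratio can be reached in time polynomial in the whole input, including the costs.

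Min-UnCut asks for a bipartition of a graph that minimizes the number of edges with both ends on one side. Under the Unique Games Conjecture, it is NP-hard to approximate within any constant [12]. A recent preprint [14] shows that this holds without the conjecture, even on simple unweighted graphs. The following reduction does not depend on either result.

**THEOREM 10.** *Fix $\alpha,\beta_2>0$ and allow unobserved individuals. A polynomial-time $f$-approximation for $\beta_1=0$ gives a polynomial-time $2f$-approximation for Min-UnCut. A polynomial-time $f$-approximation with $\beta_1>0$ as part of the input gives a polynomial-time $3f$-approximation.*

PROOF. Take a graph on the vertices $1,\dots,T$, with no isolated vertex and with Min-UnCut value $U$. Bipartite graphs are easily recognized, so assume $U\ge1$. At time $v$, create two groups $v^+$ and $v^-$. For each edge $uv$, create one individual observed only in $u^+$ and $v^-$, and another observed only in $u^-$ and $v^+$. Let $w=\min\{\alpha,\beta_2\}$.

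Given an optimal bipartition, color $v^+$ by the side of $v$ and $v^-$ by the opposite side. The individuals of a cut edge need no switch or visit. Each individual of an uncut edge needs one switch or one visit, whichever is cheaper. Hence $\mathrm{OPT}\le2wU$ if $\beta_1=0$. Each individual vertex has at most one violated absence edge, so $\mathrm{OPT}\le2wU+w\le3wU$ if $\beta_1=w/N$.

Conversely, given a valid coloring $\chi$, put $v$ on the first side when $\chi(v^+)>\chi(v^-)$. If neither individual of the edge $uv$ switches or visits, then $\chi(u^+)=\chi(v^-)$ and $\chi(u^-)=\chi(v^+)$, so the edge is cut. Thus at most $c(\chi)/w$ edges are uncut. □

## 5. CONCLUSIONS

For every fixed triple of positive costs, Minimum Community Interpretation can be approximated in polynomial time within a factor below 2. For ratio $2+\varepsilon$, the exponent can be bounded independently of the switching cost. The only other nontrivial fixed triples have $\beta_1=0$, and by the hardness of Min-UnCut [14] they admit no constant ratio on general sequences unless P = NP.

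Two questions remain open. One is whether a single constant below 2 works for all fixed positive costs. The other is whether the dependence on $\kappa$ and $\varepsilon$ can be moved out of the exponent.
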